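# Lower bounds and exact local rates for a nonmonotone adaptive trust region line search method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Ding and Qu proposed a nonmonotone adaptive trust region method and obtained superlinear convergence by assuming that the trust region is inactive and that the Dennis–Moré condition holds. We analyze the method without these assumptions, for exact subproblem solutions, a constant nonmonotone weight $\eta$ and an Armijo constant below $1/2$. The analysis covers every nonterminating run that converges to a minimizer with positive definite, locally Lipschitz Hessian. Let $\mu_1<\mu_2$ be the thresholds of the ratio test. If $\eta<\mu_1$, no such run converges Q-superlinearly. If in addition the condition number is below an explicit bound, the quotient of successive errors converges, and its limit is at least a constant that depends only on the parameters of the method. With the published parameters and $\eta<0.1$, no such run exists for any condition number up to $10^6$. Some restriction on the condition number is necessary, since we construct an ill-conditioned strongly convex function with an R-superlinear run. If $\mu_1\le\eta<\mu_2$, the convergence is either R-superlinear or Q-linear with an explicit factor. If $\eta\ge\mu_2$, it is always Q-superlinear. For the published radius factors and a small Armijo constant, the bounds on the limiting quotient are sharp.

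**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone ratio; Adaptive radius; Lower bound; Rate of convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ has continuous second derivatives. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method computes its trial step $d_k$ from

$$\min_{d\in R^n} m_k(d)=g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\Delta_k, \tag{2}$$

and adjusts the radius $\Delta_k$ by comparing the actual and predicted reductions.

Nonmonotone methods measure the reduction from a reference value larger than $f_k$. In 1986, Grippo et al. [2] used the largest recent function value $f_{l(k)}$. In 1997, Toint [3] let past iterations enter both the numerator and the denominator of the trust region ratio. In 2012, Ahookhosh et al. [4] used a convex combination $R_k=\eta f_{l(k)}+(1-\eta)f_k$. Adaptive methods, such as those of Zhang et al. [5] and Li [6], make the radius proportional to $\|g_k\|$.

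In 2020, Wang, Ding and Qu [1] combined these ideas with a modified BFGS formula of the type introduced by Li and Fukushima [7]. Their ratio and radius are

$$\widehat\rho_k=\frac{R_k-f(x_k+d_k)}{f_{l(k)}-f_k-m_k(d_k)},\qquad \Delta_k=c_k\frac{\|x_k-x_{k-1}\|}{\|g_k-g_{k-1}\|}\|g_k\|. \tag{3}$$

The multiplier $c_k$ is reduced when $\widehat\rho_k<\mu_1$ and increased when $\widehat\rho_k\ge\mu_2$. Theorem 3.2 of [1] gives superlinear convergence if the quasi-Newton step lies in the trust region and the Dennis–Moré condition [8] holds.

One would expect both assumptions to be removable. Byrd and Nocedal [9] showed how to derive the Dennis–Moré condition for BFGS matrices. Recently, Rieussec and Bastin [10] gave conditions under which the trust region becomes inactive for several classes of radius rules, assuming bounded model matrices. We know of no earlier work that decides the question for (3).

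The difficulty is that the past decrease $f_{l(k)}-f_k$ has weight $\eta$ in the numerator of (3) and weight one in the denominator. When convergence is fast, this term dominates and $\widehat\rho_k$ approaches $\eta$, even if the model is exact. Thus the ratio responds to the speed of convergence, and through $c_k$ it controls that speed. Under the conventions and the local assumption of Sect. 2, we prove the following.

- For $\eta<\mu_1$, every run obeys a lower bound on its Q-factor (Theorem 3.1). If the condition number is below an explicit $\kappa_0$, the quotient of successive errors converges, and its limit has an explicit lower bound (Theorem 3.2). When this bound exceeds one, convergence is impossible except by finite termination (Corollary 3.1). These are best-case bounds, valid in every dimension and from every starting point.
- For $\mu_1\le\eta<\mu_2$, the multiplier settles at a value $c$. The convergence is Q-linear with factor exactly $1-c$ if $c<1$, and R-superlinear otherwise. For $\eta\ge\mu_2$, the two assumptions of [1] and the boundedness of $B_k$ hold automatically (Theorem 3.3).
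- For a small Armijo constant, every linear rate that lies strictly between the bounds and corresponds to a possible multiplier occurs (Theorem 4.1). The restriction on the condition number cannot be dropped (Theorem 4.2).

Section 2 states the algorithm and the assumption. The rates are derived in Sect. 3, and the examples are constructed in Sect. 4. Section 5 concludes.

## 2 The algorithm

Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}$. The update of [1] sets $B_{k+1}=B_k$ if $y_k^Ts_k\le0$. Otherwise it reads

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad z_k=y_k+\|g_k\|s_k. \tag{4}$$

**Algorithm 2.1** (Wang, Ding and Qu [1])

*Step 0.* Choose $x_0$, a symmetric positive definite $B_0$, $\Delta_0>0$, an integer $N\ge1$, and constants $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $0<\eta<1$, $0<\sigma<1/2$. Put $c_0=1$ and $k=0$.

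*Step 1.* Stop if $g_k=0$. Otherwise compute the exact solution $d_k$ of (2) and the ratio $\widehat\rho_k$.

*Step 2.* Put $c_{k+1}=\beta_1c_k$ if $\widehat\rho_k<\mu_1$ (a *contraction*), $c_{k+1}=\beta_2c_k$ if $\widehat\rho_k\ge\mu_2$ (an *expansion*), and $c_{k+1}=c_k$ otherwise.

*Step 3.* If $\widehat\rho_k\ge\mu_1$, take $\alpha_k=1$. Otherwise backtrack from $\alpha_k=1$ until

$$f(x_k+\alpha_kd_k)\le R_k+\sigma\alpha_kg_k^Td_k. \tag{5}$$

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$. Compute $\Delta_{k+1}$ from (3) and update $B_k$. Increase $k$ by one and return to Step 1.

*Remark 2.1* We have fixed several choices that [1] leaves open: the full memory is used, $B_0$ is positive definite, $\sigma<1/2$, and the weight is constant. Variable weights are discussed in Remark 3.2. If $y_k=0$, any positive $\Delta_{k+1}$ may be used. Under the assumption below this happens only finitely often.

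All $B_k$ are positive definite, and there are $\lambda_k\ge0$ with

$$(B_k+\lambda_kI)d_k=-g_k,\qquad \lambda_k(\Delta_k-\|d_k\|)=0. \tag{6}$$

Define

$$a_k=f_k-f(x_k+d_k),\qquad p_k=-m_k(d_k),\qquad D_k=f_{l(k)}-f_k,\qquad \gamma_k=\frac{\|s_{k-1}\|}{\|y_{k-1}\|}.$$

By (6),

$$p_k=\tfrac12d_k^TB_kd_k+\lambda_k\|d_k\|^2,\qquad p_k\le-g_k^Td_k\le2p_k. \tag{7}$$

Moreover $\widehat\rho_k=(\eta D_k+a_k)/(D_k+p_k)$, so that

$$\widehat\rho_k\ge\mu\iff(\mu-\eta)D_k\le a_k-\mu p_k. \tag{8}$$

The rates will be expressed through the decreasing function $\Phi(q)=q^{-1}+\dots+q^{-N}$, $q>0$. For $i=1,2$ with $\eta<\mu_i$, define $T_i$ and $q_i$ by

$$\Phi(q_i)=T_i:=\frac{1-\mu_i}{\mu_i-\eta}. \tag{9}$$

Put $q_1=0$ if $\eta\ge\mu_1$. Then $q_1<q_2$ whenever $\eta<\mu_2$, and either number may exceed one. For $\eta<\mu_1$ we also set

$$\kappa_0=\left(\frac{q_2}{\beta_2}\right)^{N\ln(1/\beta_1)/\ln\beta_2}. \tag{10}$$

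**Assumption 2.1** The run does not terminate and $x_k\to x^*$, where $\nabla f(x^*)=0$, the matrix $A=\nabla^2f(x^*)$ is positive definite, and $\nabla^2f$ is Lipschitz continuous near $x^*$.

No bound on $B_k$ is assumed. We write $e_k=\|x_k-x^*\|$, $F_k=f_k-f(x^*)$ and $\kappa=\lambda_{\max}(A)/\lambda_{\min}(A)$. The letter $C$ denotes positive constants independent of $k$, and $u\asymp v$ means $u/C\le v\le Cu$. For large $k$, Assumption 2.1 gives

$$F_k\asymp e_k^2\asymp\|g_k\|^2,\qquad \gamma_k\asymp1,\qquad y_k^Ts_k>0.$$

## 3 Convergence analysis

Assumption 2.1 is in force throughout this section, except in Lemma 3.1(a) and Corollary 3.1.

**Lemma 3.1** (a) *In every run, $f_{l(k)}$ is nonincreasing and $f_{l(k+N)}\le f_{l(k)}-(1-\eta)^ND_k$.*

(b) *We have $|e_{k+1}/e_k-1|\le Cc_k$ for large $k$, and $\sum_kc_k=\infty$.*

*Proof* Both branches of Step 3 give $f_{k+1}\le R_k\le f_{l(k)}$, so $f_{l(k)}$ is nonincreasing. Induction on $j$ then gives $f_{k+j}\le f_{l(k)}-(1-\eta)^jD_k$. Taking the maximum over $0\le j\le N$ proves (a).

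The inequality in (b) follows from $\|s_k\|\le\Delta_k\le Cc_ke_k$. If $\sum c_k$ were finite, it would keep the positive numbers $e_k$ away from zero. □

For large $k$ we have $z_k=M_ks_k$, where

$$M_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt+\|g_k\|I=A+O(e_k+e_{k+1}). \tag{11}$$

The next lemma uses the trace and determinant argument of Byrd and Nocedal [9]. Put $\theta_k=\|(B_k-A)d_k\|/\|d_k\|$. We call the run *regular* if $B_k$ is bounded and $\theta_k\to0$.

**Lemma 3.2** *We have $\|B_k\|=o(k)$. For each $\delta>0$, only $o(k)$ indices $j\le k$ have $\theta_j>\delta$. If $\sum e_k<\infty$, the run is regular.*

*Proof* Let $\tilde B_k=A^{-1/2}B_kA^{-1/2}$, and let $\tilde s_k$ be the unit vector along $A^{1/2}s_k$. Put

$$\psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k,\qquad b_k=\tilde s_k^T\tilde B_k\tilde s_k,\qquad b_k'=\|\tilde B_k\tilde s_k\|^2/b_k.$$

Then $\psi_k\ge\|\tilde B_k\|/2$ and $b'_k\ge b_k$. By (4), (11) and the identity $\det B_{k+1}/\det B_k=z_k^Ts_k/s_k^TB_ks_k$,

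$$\psi_{k+1}=\psi_k-\omega_k+O(e_k+e_{k+1}),\qquad \omega_k=(b_k'-b_k)+(b_k-1-\ln b_k)\ge0.$$

Hence $\psi_k+\sum_{j<k}\omega_j$ is $o(k)$, and it is bounded if $\sum e_k<\infty$. Finally,

$$\|(\tilde B_k-I)\tilde s_k\|^2=b_k(b_k'-b_k)+(b_k-1)^2,$$

so $\theta_k$ is small whenever $\omega_k$ is small. All three claims follow. □

The model predicts the reduction well if $\theta_k$ is small, and also if $\nu_k:=c_k(1+\|B_k\|)$ is small.

**Lemma 3.3** *There is $\delta_0>0$ such that the following hold for large $k$.*

(a) *If $\theta_k\le\delta_0$, then $a_k/p_k=1+O(\theta_k+e_k)$ and*

$$\|g_k\|\asymp(1+\lambda_k)\|d_k\|,\qquad \|d_k\|\asymp\min\{c_k,1\}\|g_k\|,\qquad p_k\asymp\min\{c_k,1\}F_k. \tag{12}$$

(b) *If $\nu_k\le\delta_0$, then $\|d_k\|=\Delta_k$, both $a_k$ and $p_k$ equal $(1+O(\nu_k))c_k\gamma_k\|g_k\|^2$, and*

$$g_{k+1}=g_k+O(\nu_k\|g_k\|),\qquad \gamma_{k+1}=\bigl(1+O(\nu_k+e_k)\bigr)\frac{\|g_k\|}{\|Ag_k\|}. \tag{13}$$

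*In both cases $a_k\ge\max\{\mu_2,2\sigma\}p_k$ and $s_k=d_k$.*

*Proof* (a) Let $\delta_0\le\lambda_{\min}(A)/2$. Then (6) and (7) give the first relation of (12) and $p_k\asymp(1+\lambda_k)\|d_k\|^2$. If $\lambda_k=0$, then $\|g_k\|\asymp\|d_k\|\le\Delta_k$. If $\lambda_k>0$, then $\Delta_k=\|d_k\|\le C\|g_k\|$. This proves the second relation, and the third follows. Taylor's formula gives $|a_k-p_k|\le C(\theta_k+e_k)\|d_k\|^2$.

(b) Here $\|d_k\|+\|B_kd_k\|\le C\nu_k\|g_k\|$. For small $\delta_0$, (6) shows that $\lambda_k>0$ and $d_k/\|d_k\|=-g_k/\|g_k\|+O(\nu_k)$. This gives the estimates of $a_k$ and $p_k$.

In both cases, decreasing $\delta_0$ ensures that $a_k\ge\max\{\mu_2,2\sigma\}p_k$. By (7), the unit step then satisfies (5). In case (b), (13) now follows from $y_k=Ad_k+O(e_k\|d_k\|)$. □

**Lemma 3.4** *If $kc_k\to\infty$, the run is regular.*

*Proof* Put $\bar F_k=f_{l(k)}-f(x^*)$. If $k$ is large and $\theta_k\le\delta_0$, Lemma 3.3 gives $F_{k+1}\le(1-\min\{c_k,1\}/C)\bar F_k$. Lemma 3.1(a), applied at $k+1$, then gives, with a larger $C$,

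$$\bar F_{k+N+1}\le\bigl(1-\min\{c_k,1\}/C\bigr)\bar F_k.$$

Consider the indices $K,K+(N+1),K+2(N+1),\dots$ up to $2K-N-1$. By Lemma 3.2, the inequality applies at all but $o(K)$ of them. Also $K\min\{c_k,1\}\to\infty$ uniformly over these indices. Therefore $\bar F_{2K}/\bar F_K\to0$.

It follows that $\bar F_k=O(k^{-4})$ and $e_k=O(k^{-2})$, so Lemma 3.2 applies. □

In a regular run, Lemma 3.3(a) holds for all large $k$. Thus eventually $s_k=d_k$ and $f_k$ decreases, and $a_k/p_k\to1$. For large $k$ put

$$S_k=\frac{D_k}{a_k}=\sum_{j=1}^N\frac{a_{k-j}}{a_k}=\frac{F_{k-N}-F_k}{F_k-F_{k+1}}.$$

If $\eta<\mu_i$, then (8) becomes

$$\widehat\rho_k\ge\mu_i\iff S_k\le T_i+o(1), \tag{14}$$

where the last term is $\mu_i(1-p_k/a_k)/(\mu_i-\eta)$. From (6) we also have

$$g_k=-(A+\lambda_kI)s_k+o(\|s_k\|),\qquad g_{k+1}=-\lambda_ks_k+o(\|s_k\|). \tag{15}$$

In particular, $\|g_{k+1}\|\le\|g_k\|$ for large $k$.

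Put $v_k=s_k/\|s_k\|$ and $h_k=\|Av_k\|$, so that $\gamma_{k+1}h_k\to1$. Given $\tau\in(0,1)$, call step $k$ *slow* if $\|g_{k+1}\|\ge\tau\|g_k\|$, and *fast* otherwise. By (15), the directions of slow steps follow a perturbed inverse iteration. Parts (b) and (c) below adapt the usual monotonicity of that iteration.

**Lemma 3.5** *Let the run be regular and fix $\tau$. As $k\to\infty$ through indices for which step $k-1$ is slow, $\lambda_{k-1}$ stays away from zero and the following hold.*

(a) $a_k/a_{k-1}\le(1+o(1))\,\beta_2h_{k-2}/h_{k-1}$.

(b) $(1+\lambda_k)(h_{k-1}^2-h_k^2)\ge C^{-1}\|(A-h_kI)v_k\|^2-o(1)$.

(c) *If $t$ is not an eigenvalue of $A$, only finitely many such $k$ satisfy $h_{k-1}\le t\le h_k$.*

*Proof* By (12), $\|g_k\|\ge\tau\|g_{k-1}\|\ge\|s_{k-1}\|/C$. So (15) bounds $\lambda_{k-1}$ away from zero, and $\|s_{k-1}\|=\Delta_{k-1}$.

(a) Local convexity and (15) give

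$$a_{k-1}\ge-g_k^Ts_{k-1}=(1-o(1))\|g_k\|\Delta_{k-1},\qquad a_k\le\|g_k\|\Delta_k.$$

Now use $\Delta_k/\Delta_{k-1}\le\beta_2\gamma_k/\gamma_{k-1}$.

(b) Since $c_k\asymp c_{k-1}$ and $\|g_k\|\asymp\|g_{k-1}\|$, (12) gives $\|s_k\|\asymp\|s_{k-1}\|$. Comparing the two expressions for $g_k$ supplied by (15), we obtain

$$w:=\lambda_{k-1}s_{k-1}/\|s_k\|=(A+\lambda_kI)v_k+o(1),\qquad \|w\|\asymp1+\lambda_k.$$

Omit the index $k$ from $v,h,\lambda$. Then

$$(h_{k-1}^2-h^2)\|w\|^2=w^T(A^2-h^2I)w=v^T(A+\lambda I)^2(A^2-h^2I)v+o(1+\lambda).$$

Because $v^T(A^2-h^2I)v=0$, we may subtract $(h+\lambda)^2I$ from $(A+\lambda I)^2$. The main term becomes

$$v^T(A-hI)^2(A+hI)\bigl(A+(h+2\lambda)I\bigr)v\ge C^{-1}(1+\lambda)\|(A-hI)v\|^2.$$

(c) Suppose that there are infinitely many such $k$. Part (b) gives $h_k\le h_{k-1}+o(1)$, so $h_k\to t$ along them. Then $\|(A-h_kI)v_k\|$ stays away from zero, and (b) gives $h_k<h_{k-1}$, a contradiction. □

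**Lemma 3.6** *Suppose that $c_k=c$ for all large $k$.*

(a) *If $c<1$, then $e_{k+1}/e_k\to1-c$ and $F_{k+1}/F_k\to(1-c)^2$.*

(b) *If $c\ge1$, then $e_k^{1/k}\to0$.*

(c) *If $\eta<\mu_1$, then $c<1$ and $(1-c)^2\ge q_1$. If $\eta<\mu_2$ and $c<1$, then $(1-c)^2\le q_2$.*

*Proof* The run is regular by Lemma 3.4, and $\lambda_k$ is bounded by (12).

(a) Take $\tau=(1-c)/2$. We have $\|y_k\|\le c(\gamma_k/\gamma_{k+1})\|g_k\|$, while a fast step has $\|y_k\|\ge(1-\tau)\|g_k\|$. Hence fast steps satisfy

$$\frac{h_k}{h_{k-1}}\ge\frac{1+c}{2c}-o(1),$$

where $(1+c)/(2c)>1$. By Lemma 3.5(b), every sufficiently late fast step is therefore preceded by a fast step. If there were infinitely many, all late steps would be fast and $h_k$ would be unbounded. So all late steps are slow.

Lemma 3.5(c) now shows that $h_k$ converges, and Lemma 3.5(b) gives $(A-h_kI)v_k\to0$. By (15), $v_k=-g_k/\|g_k\|+o(1)$. Also $\|s_k\|=\Delta_k=(c+o(1))\|g_k\|/h_k$. Thus $y_k=-cg_k+o(\|g_k\|)$, which gives

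$$x_{k+1}-x^*=(1-c)(x_k-x^*)+o(e_k).$$

(b) If $\lambda_k>0$, then $1/\gamma_k=c\|g_k\|/\|s_k\|$. Since $c\ge1$, (15) yields

$$h_{k-1}^2\ge h_k^2+\lambda_k^2-o(1).$$

For all large $k$, (15) also gives $\|g_{k+1}\|/\|g_k\|\le\lambda_k/\lambda_{\min}(A)+o(1)$. Fix an integer $W\ge1$. Among $W$ consecutive steps, either some $\lambda_j$ vanishes or $\sum\lambda_j^2\le\lambda_{\max}(A)^2+o(1)$. The arithmetic–geometric mean inequality gives

$$\limsup_{k\to\infty}\frac{\|g_{k+W}\|}{\|g_k\|}\le\Bigl(\frac{\kappa}{\sqrt W}\Bigr)^W.$$

Hence $\limsup e_k^{1/k}\le\kappa/\sqrt W$ for every $W$.

(c) Late iterations are neither contractions nor expansions. If $\eta<\mu_1$, (14) gives $a_k\ge a_{k-1}/(T_1+1)$ for large $k$. Since $F_k\ge a_k$, part (b) excludes $c\ge1$. Whenever $c<1$, part (a) gives $S_k\to\Phi((1-c)^2)$. Both bounds now follow from (14). □

We next consider runs in which $\nu_k$ becomes small. The matrix bound in the proof rests on an eigenvalue property of BFGS due to Fletcher [11]. Bounds of this kind for a varying Hessian are used by Rodomanov and Nesterov [12].

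**Lemma 3.7** *Suppose that $\eta<\mu_1$, $q_2>\beta_2$ and $\liminf\nu_k=0$. Then $c_k\to0$ and $q_1\le1$.*

*Proof* Let $\delta\le\delta_0$ be small, and suppose that $k$ is large and $\nu_j,e_j\le\delta$ for $k-N-1\le j\le k$. By Lemma 3.3(b), $D_k=\sum_{j=1}^Na_{k-j}$, and $a_{k-j}/a_k=(1+O(\delta))c_{k-j}/c_k$ for $1\le j\le N$. Thus (8) gives

$$\widehat\rho_k\ge\mu_i\ \Longrightarrow\ \sum_{j=1}^N\frac{c_{k-j}}{c_k}\le T_i+O(\delta),\qquad i=1,2. \tag{16}$$

The sum is at least $\Phi(\beta_2)>T_2$. We can therefore fix $\delta$ so that no such iteration is an expansion.

Choose a large $K$ such that $e_j\le\delta$ for all $j\ge K$ and $\nu_K$ is sufficiently small. We show by induction that $\nu_k\le\delta$ for all $k\ge K$. Suppose that this holds from $K$ to $k$. Only the first $N+1$ of these iterations can be expansions, so

$$c_{k+1}\le\beta_2^{N+1}c_K.$$

Lemma 3.3(b) also gives $F_j-F_{j+1}\ge\|g_j\|\|s_j\|/C$. Hence

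$$\sum_{j=K}^k\|s_j\|\le C\sum_{j=K}^k\bigl(\sqrt{F_j}-\sqrt{F_{j+1}}\bigr)\le C. \tag{17}$$

For every $x\in R^n$, formula (4) says that

$$x^TB_{j+1}x=\min_{t\in R}(x-ts_j)^TB_j(x-ts_j)+\frac{(x^TM_js_j)^2}{s_j^TM_js_j}.$$

If $B_j$ is replaced by $M_j$, the right side equals $x^TM_jx$. So $B_j\preceq\xi M_j$ with $\xi\ge1$ implies $B_{j+1}\preceq\xi M_j$. By Lipschitz continuity,

$$M_j\preceq\bigl(1+C\|s_j\|+C\|s_{j+1}\|\bigr)M_{j+1}.$$

Together with (17), these facts give $\|B_{k+1}\|\le C(1+\|B_K\|)$. Therefore $\nu_{k+1}\le C\nu_K$, with $C$ independent of $K$ and $k$. This closes the induction if $\nu_K\le\delta/C$.

Consequently $B_k$ is bounded and $c_k$ is eventually nonincreasing. Since $\liminf c_k=0$, both $c_k$ and $\nu_k$ tend to zero. For large $k$, the sum in (16) is then at least $N$, and the error term is $o(1)$.

If $q_1>1$, then $T_1<N$, so all late iterations are contractions. This makes $\sum c_k$ finite, contrary to Lemma 3.1(b). □

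The last lemma is the main step. A fast step forces $N$ contractions, whereas expansions require $h_k$ to fall. The condition number limits how far $h_k$ can fall between two fast steps.

**Lemma 3.8** *Suppose that $\eta<\mu_1$, $\kappa<\kappa_0$ and $\inf c_k>0$. Then $c_k$ is eventually constant.*

*Proof* The run is regular by Lemma 3.4. Since $\kappa_0>1$, we have $\Gamma:=q_2/\beta_2>1$. By (10), we can fix $\epsilon\in(0,\frac12\ln\Gamma)$ such that

$$\beta_1^N\beta_2^E<1,\qquad E:=\frac{\ln\kappa+\epsilon}{\ln\Gamma-2\epsilon}. \tag{18}$$

Choose $\tau$ so small that every late fast step $k$ has $F_k>(T_1+2)F_{k+1}$. For $k<j\le k+N$, we then have $D_j\ge F_k-F_{k+1}$ and $a_j\le F_{k+1}$, so $S_j>T_1+1$. By (14), the $N$ iterations after a late fast step are contractions.

Let $k$ be a late expansion. Then the steps $k-N,\dots,k-1$ are slow. Put $u_j=\ln(h_{j-1}/h_j)$. Lemma 3.5(a) and (14) give

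$$\sum_{j=1}^N\beta_2^{-j}\exp(-u_{k-1}-\dots-u_{k-j})\le T_2+o(1).$$

The numbers $\pi_j=q_2^{-j}/T_2$ sum to one, and $\beta_2^{-j}=T_2\pi_j\Gamma^j$. Jensen's inequality with the weights $\pi_j$ therefore yields

$$\sum_{i=1}^Nw_iu_{k-i}\ge\ln\Gamma-o(1),\qquad w_i=\frac{\sum_{j\ge i}\pi_j}{\sum_jj\pi_j},\qquad \sum_{i=1}^Nw_i=1. \tag{19}$$

Take a grid of spacing $\epsilon$ on the real line that avoids the logarithms of the eigenvalues of $A$. Let $H_j$ be $\ln h_j$ rounded down to this grid, and put $\hat u_j=H_{j-1}-H_j$. Only finitely many grid points occur. By Lemma 3.5(c), $\hat u_j\ge0$ whenever $j$ is large and step $j-1$ is slow. Since $|\hat u_j-u_j|\le\epsilon$, (19) gives, at every late expansion $k$,

$$\sum_{i=1}^Nw_i\hat u_{k-i}\ge\ln\Gamma-2\epsilon. \tag{20}$$

Discard the finitely many iterations at which these statements may fail. Divide the remaining slow steps into maximal blocks of consecutive indices. On a block $I$, finite or infinite, only the first $\hat u_j$ can be negative. Telescoping gives

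$$\sum_{j\in I}\max\{\hat u_j,0\}\le\ln\kappa+\epsilon.$$

Assign each late expansion $k$ to the block containing $k-N,\dots,k-1$. When (20) is summed over the expansions assigned to $I$, each $\hat u_j$ receives total weight at most one. Hence at most $E$ expansions are assigned to $I$.

A block that receives an expansion has at least $N$ indices. Unless it is the first block, it follows a fast step, so its first $N$ iterations are contractions. After $J$ such blocks, the multiplier is therefore at most $C(\beta_1^N\beta_2^E)^J$.

By (18) and $\inf c_k>0$, there are finitely many such blocks, and so finitely many expansions. The bound $\inf c_k>0$ then permits only finitely many contractions. □

We can now prove the lower bounds. The first holds for every condition number.

**Theorem 3.1** (Lower bound on the Q-factor) *Suppose that Assumption 2.1 holds and $\eta<\mu_1$. Then*

$$\limsup_{k\to\infty}\frac{F_{k+1}}{F_k}\ge\min\left\{q_1,\Bigl(\frac{\mu_2-\eta}{1-\eta}\Bigr)^{1/N}\right\}>0. \tag{21}$$

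*In particular, $x_k$ does not converge Q-superlinearly.*

*Proof* Let $Q$ be the left side. We may suppose that $Q<1$, and then the run is regular by Lemma 3.2.

At an expansion, (14) and $a_k\le F_k$ give $F_{k-N}\le(1+T_2+o(1))F_k$. If there are infinitely many expansions, it follows that

$$Q^N\ge\frac1{1+T_2}=\frac{\mu_2-\eta}{1-\eta}.$$

Otherwise $c_k$ is eventually nonincreasing. Since $Q<1$, Lemma 3.1(b) shows that it does not tend to zero. So it is eventually constant, and Lemma 3.6 gives $Q\ge q_1$. □

**Theorem 3.2** (Exact rate for small weights) *Suppose that Assumption 2.1 holds, $\eta<\mu_1$ and $\kappa<\kappa_0$. Then $c_k$ converges to some $c\in[0,1)$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=1-c\ge\sqrt{q_1}. \tag{22}$$

*Proof* The inequality $\kappa<\kappa_0$ implies $q_2>\beta_2$. If $\liminf\nu_k=0$, Lemmas 3.7 and 3.1(b) give (22) with $c=0$.

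Otherwise $c_k\ge C^{-1}(1+\|B_k\|)^{-1}$. Lemma 3.2 gives $kc_k\to\infty$, so $B_k$ is bounded by Lemma 3.4. Hence $\inf c_k>0$, and the result follows from Lemmas 3.8 and 3.6. □

**Corollary 3.1** *Let $\eta<\mu_1-(1-\mu_1)/N$. Let $f$ be strongly convex with minimizer $x^*$, let $\nabla^2f$ be Lipschitz continuous near $x^*$, and let $\nabla^2f(x^*)$ have condition number below $\kappa_0$. Then, for all $x_0$, $B_0$ and $\Delta_0$, Algorithm 2.1 either reaches $x^*$ exactly or satisfies $\inf_k\|g_k\|>0$.*

*Proof* Consider a nonterminating run. By Lemma 3.1(a), $f_{l(k)}$ converges and $D_k\to0$, so $f_k$ converges. If $\inf\|g_k\|=0$, then $f_k\to f(x^*)$ and Assumption 2.1 holds. But the condition on $\eta$ means that $q_1>1$, which contradicts (22). □

For the remaining weights, no restriction on the condition number is needed.

**Theorem 3.3** (Intermediate and large weights) *Suppose that Assumption 2.1 holds and $\eta\ge\mu_1$. Then $B_k$ is bounded and $\|(B_k-A)d_k\|/\|d_k\|\to0$. Furthermore:*

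(a) *If $\eta\ge\mu_2$, then $s_k=-B_k^{-1}g_k$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

(b) *If $\eta<\mu_2$, then $c_k$ is eventually equal to a constant $c$. If $c\ge1$, the convergence is R-superlinear. If $c<1$, then $e_{k+1}/e_k\to1-c\le\sqrt{q_2}$.*

*Proof* By (8), a contraction requires $a_k<\mu_1p_k$. For large $k$, Lemma 3.3(b) then gives $\nu_k>\delta_0$, so

$$kc_{k+1}>\frac{\beta_1\delta_0k}{1+\|B_k\|}.$$

The right side tends to infinity by Lemma 3.2. The multiplier does not decrease at other iterations, so $kc_k\to\infty$. By Lemma 3.4, the run is regular.

Now $a_k\ge\mu_2p_k$ for all large $k$, so contractions cease. Hence $c_k$ is eventually constant or tends to infinity. In the second case, (12) gives $\|d_k\|<\Delta_k$ for large $k$. Then $\lambda_k=0$, and (15) gives Q-superlinear convergence.

If $\eta\ge\mu_2$, all late iterations are expansions by (8), which proves (a).

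If $\eta<\mu_2$, Q-superlinear convergence implies $S_k\to\infty$, and then expansions cease by (14). So $c_k$ cannot tend to infinity, and Lemma 3.6 proves (b). □

*Remark 3.1* The assumptions of [1, Theorem 3.2] imply $\lambda_k=0$ and $\theta_k\to0$, and hence Q-superlinear convergence. By Theorem 3.1, no run satisfying Assumption 2.1 meets them when $\eta<\mu_1$. By Theorem 3.3, every such run eventually meets them when $\eta\ge\mu_2$.

Corollary 3.1 also shows that the global convergence statement [1, Theorem 3.1] needs a restriction on the weight. For $f(x)=x^2/2$, $x_0=1$ and $B_0=2$, the iterates stay in $(0,1]$ and $B_k\le2$, so the assumptions of that theorem hold and the run does not terminate. Its proof treats the exponent of $\beta_1$ in the radius as bounded.

*Remark 3.2* The proofs of Theorems 3.1 and 3.2 and of Corollary 3.1 use the weight only through $f_{k+1}\le\eta f_{l(k)}+(1-\eta)f_k$ and the forward implication in (8). They therefore remain valid for variable weights $\eta_k\le\eta$. The proof of Theorem 3.3(a) applies whenever $\mu_2\le\eta_k\le\eta_{\max}<1$.

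## 4 Examples

Every multiplier has the form $\beta_1^i\beta_2^j$ with integers $i,j\ge0$. We first show that each such value strictly between the bounds of Sect. 3 is attained.

**Theorem 4.1** (Attained rates) *Let $\eta<\mu_2$ and $2\sigma<\mu_1$. Suppose that $c=\beta_1^i\beta_2^j<1$ satisfies $q_1<(1-c)^2<q_2$. Then there is $f\in C^\infty(R)$, equal to $x^2/2$ near zero and outside a bounded set, for which a nonterminating run of Algorithm 2.1 has $x_{k+1}=(1-c)x_k$ for all large $k$.*

*Proof* Prescribe $j$ expansions, then $i$ contractions, and a constant multiplier afterwards. Take $x_0=1$, $B_0=2$, $\Delta_0=1$, $x_1=1/2$ and

$$x_{k+1}=x_k-x_k\min\Bigl\{c_k,\frac1{1+x_{k-1}}\Bigr\},\qquad k\ge1. \tag{23}$$

If $f'(x_k)=x_k$ for all $k$, then $\gamma_k=1$ and $B_k=1+x_{k-1}$, so these steps solve (2). The sequence decreases strictly to zero, and eventually $x_{k+1}=(1-c)x_k$. It determines the numbers $p_k$, and $p_k/\bar a_k\to1$ for $\bar a_k=(x_k^2-x_{k+1}^2)/2$.

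It remains to choose function values that produce the prescribed multipliers. Put $q=(1-c)^2$ and

$$r=\frac{\eta\Phi(q)+1}{\Phi(q)+1}.$$

Then $\mu_1<r<\mu_2$ and $r>\eta$. Let $r_k=\mu_2$ at the expansions, $r_k=2\sigma$ at the contractions, and $r_k=r$ afterwards. Starting from any $f_0$, define

$$f_{k+1}=f_k-a_k,\qquad a_k=r_kp_k+(r_k-\eta)D_k.$$

Then $\widehat\rho_k=r_k$. Also $R_k-f_{k+1}=r_k(D_k+p_k)\ge2\sigma p_k$, so all unit steps are accepted.

For large $k$ we have $a_k>0$, and $t_k=a_k/\bar a_k$ satisfies

$$t_k=r+o(1)+(r-\eta)\sum_{m=1}^Nq^{-m}t_{k-m}.$$

The coefficients of the $t_{k-m}$ are positive and sum to $1-r<1$. Hence $t_k\to1$.

Choose $K$ large and replace $a_k$ by $\bar a_k$ for $k\ge K$. The ratios before $K$ are unchanged, and all later ratios stay in $(\mu_1,\mu_2)$. After adding a constant to the values, we have $f_k=x_k^2/2$ for $k\ge K$. Finally put

$$f(x)=\frac{x^2}2+\sum_{k<K}\Bigl(f_k-\frac{x_k^2}2\Bigr)\chi_k(x).$$

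Here $\chi_k$ is smooth, equals one near $x_k$, and has compact support that avoids zero and the other iterates. □

If $\ln\beta_1/\ln\beta_2$ is irrational, the numbers $\beta_1^i\beta_2^j$ are dense in $(0,\infty)$. In that case, for $2\sigma<\mu_1$, the bound $\sqrt{q_1}$ in Theorem 3.2 and the bound $\sqrt{q_2}$ in Theorem 3.3(b) are best possible whenever they are below one.

The next construction shows that ill-conditioning can supply the expansions that Lemma 3.8 rules out. We prescribe the gradients first and build the function afterwards, as in work on the least Q-order of quasi-Newton methods [13, 14].

**Theorem 4.2** (A bound on the condition number is necessary) *For every choice of parameters with $\eta<\mu_1$, there is a strongly convex function on $R^2$ with Lipschitz continuous Hessian for which a nonterminating run of Algorithm 2.1 converges R-superlinearly to the minimizer.*

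*Proof* Fix $m\ge N$ with $\beta_1^{N+1}\beta_2^{m+1-N}>2$, and let $\mathcal J=[\beta_1^{N+1},2\beta_2^{m+2}]$.

*A model phase.* Put $\epsilon_0=0$ and $\epsilon_j=\frac23\,2^{j-m}$ for $j\ge1$. Let

$$B=\operatorname{diag}(1,\Lambda),\qquad w=(1,\Lambda^{-\epsilon_1})^T.$$

Start with $g_0=w$ and $\gamma_0=1/\Lambda$. Take any multipliers $c_0,\dots,c_{m+1}\in\mathcal J$ with $c_{m+1}\ge2$. Let $s_j$ solve (2) with matrix $B$ and radius $\Delta_j=c_j\gamma_j\|g_j\|$. Put $g_{j+1}=g_j+Bs_j$ and $\gamma_{j+1}=\|s_j\|/\|Bs_j\|$, and let $t_j$ be the second coordinate of $g_j$ divided by the first.

Let $\Lambda\to\infty$. The following estimates are uniform in the multipliers. Suppose that $g_j\to(1,0)^T$ and $\Delta_j\asymp\Lambda^{\epsilon_j-1}\to0$, as holds for $j=0$. Then (6) and (7) give $\lambda_j\Delta_j\to1$, $p_j/\Delta_j\to1$ and $g_{j+1}=-\lambda_js_j\to(1,0)^T$. Moreover,

$$t_{j+1}=t_j\frac{1+\lambda_j}{\Lambda+\lambda_j}\asymp t_j\Lambda^{-\epsilon_j},\qquad \gamma_{j+1}^2=\frac{1+t_{j+1}^2}{1+\Lambda^2t_{j+1}^2}.$$

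By induction, $t_j\asymp\Lambda^{-\epsilon_j}$ for $1\le j\le m+1$, and $p_j\asymp\Delta_j\asymp\Lambda^{\epsilon_j-1}$ for $0\le j\le m$.

Since $\epsilon_{m+1}=4/3$, we get $\gamma_{m+1}\to1$. At step $m+1$, the Newton step thus has length $1+o(1)$, the radius is at least $2-o(1)$, and $p_{m+1}\to1/2$. Fix $\Lambda$ so large that this step has length at most $\frac23\Delta_{m+1}$ and

$$p_0+\dots+p_{j-1}\le\tfrac12T_2\,p_j,\qquad 1\le j\le m+1. \tag{24}$$

*The sequence.* Let $B_0=B$, let $g_0$ be a multiple of $w$ with small norm $\zeta>0$, and put $\Delta_0=\zeta/\Lambda$ and $c_0=1$. From now on, constants may depend on $\Lambda$ but not on $\zeta$. Radii and matrices are given by (3) and (4). We alternate two kinds of phases.

- A *boundary phase* starts with a gradient along $w$ and has $m+1$ steps. Each $s_k$ solves (2), and $g_{k+1}=g_k+B_ks_k$.
- In the following *Newton phase*, $s_k=-B_k^{-1}g_k$ and $\|g_{k+1}\|=\|g_k\|^2$. If $c_{k+1}>2$, we take $g_{k+1}$ along $(0,1)^T$ and continue. Otherwise we take it along $w$ and begin a boundary phase.

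We prescribe $c_{k+1}=\beta_1c_k$ if one of the $N$ steps before $k$ is a Newton step, and $c_{k+1}=\beta_2c_k$ otherwise.

Every boundary phase after the first starts with a multiplier in $(2\beta_1,2]$. By the choice of $m$, every Newton phase starts with a multiplier above two and with an expansion. Hence all $c_k$ lie in $\mathcal J$, and Newton phases have bounded length. The last step of each has its gradient along $(0,1)^T$.

Suppose that $\|B_j-B\|\le\sqrt\zeta$ for $j\le k$. The solution of (2) is continuous in its data and positively homogeneous in $(g,\Delta)$. As $\zeta\to0$, the following therefore hold uniformly up to step $k$.

- A Newton step with gradient along $(0,1)^T$ has length $(1+o(1))\|g_j\|/\Lambda$. Its radius is at least $(2-o(1))\|g_j\|/\Lambda$, and it gives $\gamma_{j+1}=(1+o(1))/\Lambda$.
- After rescaling, each boundary phase together with the next step is within $o(1)$ of a model phase.

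For small $\zeta$, all these steps thus solve (2) and satisfy $\|s_j\|\asymp\|g_j\|$. We have $y_j=B_js_j+O(\|g_j\|^2)$, so $y_j^Ts_j>0$ and $B_{j+1}=B_j+O(\|g_j\|)$. The gradient norm never increases, and it is squared at least once in every $m+2$ steps. Hence $\|B_{k+1}-B\|=O(\zeta)$, which closes the induction. We also obtain $\sum_{j\ge k}\|g_j\|=O(\|g_k\|)$.

*The function.* The matrices converge to some $A=B+O(\zeta)$, with $B_k=A+O(\|g_k\|)$. Put $x_k=-\sum_{j\ge k}s_j$. Summing $y_j$ over $j\ge k$ gives

$$\xi_k:=g_k-Ax_k=O(\|g_k\|^2).$$

For $P(x)=\frac12x^TAx$, it follows that

$$P(x_k)-P(x_{k+1})=(1+O(\zeta))p_k\asymp\|g_k\|^2\asymp P(x_k). \tag{25}$$

So $P(x_{k+1})/P(x_k)$ is bounded by a constant below one. For a small fixed $\varrho>0$, the balls of radius $\varrho\|g_k\|$ about $x_k$ are therefore disjoint and avoid zero.

Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Define

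$$f(x)=P(x)+\sum_{k\ge0}\chi\Bigl(\frac{x-x_k}{\varrho\|g_k\|}\Bigr)\xi_k^T(x-x_k).$$

The $k$th term has $C^2$ norm $O(\|g_k\|)$ and third derivatives $O(1)$. Thus the series converges in $C^2$, the Hessian of $f$ is Lipschitz continuous, and $\nabla^2f=A+O(\zeta)$ everywhere. For small $\zeta$, the function $f$ is strongly convex with minimizer zero. Also $f(x_k)=P(x_k)$ and $\nabla f(x_k)=g_k$.

It remains to check the ratio test. By (25), $a_k/p_k=1+O(\zeta)$, so all unit steps are accepted. If one of the $N$ steps before $k$ is a Newton step, then $D_k/a_k\ge1/(C\zeta^2)$, and (8) gives a contraction. Otherwise (24) gives $D_k/a_k\le\frac23T_2$, and (8) gives an expansion. These are the prescribed multipliers.

The sequence is therefore a run of Algorithm 2.1. The repeated squaring of $\|g_k\|$ gives $e_k^{1/k}\to0$. □

We finally evaluate the bounds for the parameters used in [1]:

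$$\mu_1=0.25,\qquad \mu_2=0.75,\qquad \beta_1=0.25,\qquad \beta_2=1.5,\qquad N=5.$$

The weight is not reported there. The quotient $\ln\beta_1/\ln\beta_2$ is irrational, and the exponent in (10) exceeds 17. For $\eta<0.25$ we have $q_2>2.99$, so $\kappa_0>1.99^{17}>10^5$. For $\eta<0.1$ we have $q_1>1$ and $q_2>3.59$, so $\kappa_0>2.39^{17}>10^6$. Table 1 lists the consequences.

**Table 1** Runs satisfying Assumption 2.1, for the parameters of [1]. Endpoints obtained from (9) are rounded.

| Weight $\eta$ | Condition number | Behavior of $e_{k+1}/e_k$ |
|---|---|---|
| $(0,0.1)$ | at most $10^6$ | no such run exists |
| $0.15$ | at most $10^5$ | limit in $[0.937,1]$ |
| $0.20$ | at most $10^5$ | limit in $[0.848,1]$ |
| $0.24$ | at most $10^5$ | limit in $[0.691,1]$ |
| $[0.25,0.70]$ | any | limit in $(0,1)$, or the run is R-superlinear |
| $0.74$ | any | limit in $(0,0.792]$, or the run is R-superlinear |
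| $[0.75,1)$ | any | limit $0$ |

For $0.15\le\eta<0.25$ we have $q_1<0.88<(2/3)^{1/5}$, so the minimum in (21) is $q_1$. For these weights and $\sigma<1/8$, Theorems 3.1 and 4.1 show that $q_1$ is exactly the infimum of the Q-factors of $F_k$ over all runs satisfying Assumption 2.1, with no restriction on the condition number.

*Example 4.1* Both alternatives in Theorem 3.3(b) occur on quadratics. Use the parameters above with $\eta=1/2$ and $\sigma\le0.1$.

For $f(x)=x^2/2$, $x_0=1$, $B_0=2$ and $\Delta_0=1$, we always have $a_k\ge p_k$. Hence $c_k\ge1$, and (23) gives $x_{k+1}=x_kx_{k-1}/(1+x_{k-1})$. This run is Q-superlinear.

Now take $f(x)=0.9x^2$, $B_0=1$, $0<|x_0|\le1/2$ and $\Delta_0\ge|g_0|$. Then $\widehat\rho_0=0.2$, $x_1=-0.8x_0$ and $c_1=1/4$. As long as $c_k=1/4$, we have $x_{k+1}=3x_k/4$ and

$$a_k=\frac7{16}f_k,\qquad p_k=\frac{7-|x_{k-1}|}{16}f_k,\qquad D_k\ge\frac9{16}f_k.$$

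By (8), $1/2\le\widehat\rho_k<3/4$. So the multiplier stays at $1/4$, and the run is Q-linear with factor $3/4$, although $B_k$ converges to the exact Hessian.

## 5 Conclusions

For Algorithm 2.1, the superlinear convergence theorem of [1] can be freed of its assumptions on the trust region and on the matrices when $\eta\ge\mu_2$. For $\mu_1\le\eta<\mu_2$, the assumptions on the matrices are still unnecessary, but the trust region may remain active. For $\eta<\mu_1$, no run satisfying Assumption 2.1 is Q-superlinear, and below the condition number $\kappa_0$ the limiting error quotient is at least $\sqrt{q_1}$. The weight should therefore be chosen no smaller than the upper threshold of the ratio test.

Two questions remain open. Theorem 4.2 shows that Theorem 3.2 fails for some finite condition number, but we do not claim that $\kappa_0$ is the largest admissible bound. Our proofs also use the optimality condition (6), so they do not cover inexact solutions of the subproblem.

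## References

1. Wang X, Ding X, Qu Q. A new nonmonotone adaptive trust region line search method for unconstrained optimization. J Math Ind. 2020;10:13.
2. Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal. 1986;23:707–16.
3. Toint PhL. Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. Math Program. 1997;77:69–94.
4. Ahookhosh M, Amini K, Peyghami MR. A nonmonotone trust-region line search method for large-scale unconstrained optimization. Appl Math Model. 2012;36:478–87.
5. Zhang XS, Zhang JL, Liao LZ. An adaptive trust region method and its convergence. Sci China Ser A. 2002;45:620–31.
6. Li D. A trust region method with automatic determination of the trust region radius. Chin J Eng Math. 2006;23:843–8.
7. Li DH, Fukushima M. A modified BFGS method and its global convergence in nonconvex minimization. J Comput Appl Math. 2001;129:15–35.
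8. Dennis JE, Moré JJ. A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comput. 1974;28:549–60.
9. Byrd RH, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal. 1989;26:727–39.
10. Rieussec J, Bastin F. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137; 2026.
11. Fletcher R. A new approach to variable metric algorithms. Comput J. 1970;13:317–22.
12. Rodomanov A, Nesterov Y. Rates of superlinear convergence for classical quasi-Newton methods. Math Program. 2022;194:159–90.
13. Yuan Y. On the least Q-order of convergence of variable metric algorithms. IMA J Numer Anal. 1984;4:233–9.
14. Liu B, Li C, Wen Z. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596; 2026.
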